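# Block Preconditioning of the Gauss-Newton Method and Strict Complementarity in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss-Newton approach to semidefinite programming, SDP, solves least squares problems whose Jacobian has a primal block and a dual block. Doan, Kruk and Wolkowicz precondition this Jacobian by orthonormalizing the two blocks separately. We determine when the resulting condition number stays bounded as the barrier parameter $\mu$ tends to zero.

Assume primal and dual strict feasibility, and consider strictly feasible iterates with $\|ZX-\mu I\|_F\le\beta\mu$, for a fixed $\beta<1$. Then the condition number is bounded if and only if the SDP has a strictly complementary solution. Nondegeneracy plays no role. If the complementarity nullity is $g\ge1$, the condition number grows at least like $\mu^{-1/(2g+2)}$ and at most like $\mu^{-1/2}$. Every rational exponent in $(0,1/2]$ occurs on some central path, and the lower exponent is sharp to within a factor of four. We also characterize the finer partitions that keep the condition number bounded, with an application to the Lovász theta function.

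## 1 Introduction

We give a necessary and sufficient condition for the block diagonal preconditioner of Doan, Kruk and Wolkowicz [5] to keep the Gauss-Newton system well-conditioned near the central path. The condition is strict complementarity.

Sufficient conditions for good conditioning of interior-point systems are well known. The Jacobian of the optimality conditions has full rank at a unique, strictly complementary optimum [1, 9], and the convergence proof for the Gauss-Newton method in [10] makes both assumptions. For symmetrized Newton systems, Toh [15] obtains a well-conditioned reformulation under strict complementarity and nondegeneracy. Zhang and Lavaei [17] give a preconditioner that is effective when the spectrum of the scaling matrix has two clusters. Chiu and Zhang [3] obtain a well-conditioned reformulation under strict complementarity, a centering condition, and an injectivity condition that forces primal uniqueness.

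The preconditioner in [5] is optimal among block diagonal scalings for the measure $\omega$, the ratio of the arithmetic and geometric means of the eigenvalues; see also [8]. This optimality does not tell us what happens as $\mu\downarrow0$. We know of no earlier bound for this preconditioner on degenerate problems, and of no converse.

### 1.1 Motivation and Central Problem

Consider the pair

$$
\min\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\qquad
\max\{b^Ty:\mathcal A^*(y)+Z=C,\ Z\succeq0\}. \tag{1.1}
$$

**Throughout, $\mathcal A:\mathcal S^n\to\mathbb R^m$ is onto, $0<m<n(n+1)/2$, and both problems are strictly feasible.** We use the trace inner product and the Frobenius norm, and we put $\mathcal L=\operatorname{null}\mathcal A$.

Let $(X_\mu,Z_\mu)$ be the central path, so that $Z_\mu X_\mu=\mu I$. We use two known facts. For small $\mu$, its entries are convergent power series in $\mu^{1/q}$ for some positive integer $q$; see [2] and [13, Section 3.5.1]. Its limit $(X^*,Z^*)$ is an optimal pair in which both ranks are maximal [7]. The *complementarity nullity* [16] is

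$$g=n-\operatorname{rank}X^*-\operatorname{rank}Z^*.$$

A strictly complementary solution exists exactly when $g=0$.

At a feasible pair $X,Z\succ0$, the Gauss-Newton direction minimizes $\|ZX-\mu I+J(U,W)\|$, where

$$J(U,W)=ZU+WX,\qquad (U,W)\in\mathcal L\times\mathcal L^\perp. \tag{1.2}$$

The preconditioner of [5] uses a QR factorization of each of the two blocks. It replaces $J$ by $[Q_Z\mid Q_X]$, where $Q_Z$ and $Q_X$ are orthonormal bases of $Z\mathcal L$ and $\mathcal L^\perp X$. Let $\kappa_B$ be the ratio of the extreme singular values of this matrix. We study $\kappa_B$ on the neighborhoods defined by the Gauss-Newton residual,

$$\mathcal N_\mu(\beta)=\{(X,Z)\text{ feasible}:X,Z\succ0,\ \|ZX-\mu I\|\le\beta\mu\},\qquad 0\le\beta<1.$$

*For which problems does $\kappa_B$ stay bounded as $\mu\downarrow0$?*

For linear programs, the two blocks are orthogonal on the central path. For SDP they need not be. The following table summarizes Theorems 1 and 3.

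| Problem | Two blocks | A fixed finer partition |
|---|---|---|
| $g=0$, unique optimal pair | bounded | bounded |
| $g=0$, several optimal pairs | bounded | bounded or of order $1/\mu$ |
| $g\ge1$ | between $\mu^{-1/(2g+2)}$ and $\mu^{-1/2}$ | at least $\kappa_B$ |

The last row is consistent with the experiments in [5, Section 4.1]. There, the block preconditioned inner solver reached its iteration limit on all but one of the instances without strict complementarity.

### 1.2 Outline

Sections 2.1 and 2.2 set up the tools, and Section 2.3 proves the main theorem. Section 2.4 gives its consequences for an inexact method. Section 2.5 treats rescaling and finer partitions. We apply the results to the theta function in Section 3. Examples showing sharpness and concluding remarks are in Section 4.

## 2 Block Preconditioned Gauss-Newton Method

We write $a\lesssim b$ if $a\le cb$ for all sufficiently small $\mu$, uniformly on $\mathcal N_\mu(\beta)$. The constant $c$ may depend on the data and on $\beta$. We write $a\asymp b$ if also $b\lesssim a$. We always take $\mu\le1$.

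### 2.1 Angle Formulation

The map $J$ is injective [9], since $ZU+WX=0$ implies $0=\langle U,W\rangle=-\|Z^{1/2}UX^{-1/2}\|^2$. Hence the smallest principal angle $\theta$ between $Z\mathcal L$ and $\mathcal L^\perp X$ is positive. The next lemma is classical; for the optimality statement, see [6].

**Lemma 1.** *We have $\kappa_B=\cot(\theta/2)$, and no right preconditioner acting separately on the two blocks gives a smaller condition number. Moreover,*

$$\frac{\kappa_B}{2}\le\frac1{\sin\theta}=\max\frac{\|WX\|}{\|J(U,W)\|}=\max\frac{\|ZU\|}{\|J(U,W)\|}\le\kappa_B, \tag{2.1}$$

*where the maxima are over nonzero $(U,W)\in\mathcal L\times\mathcal L^\perp$.*

*Proof.* The preconditioned normal matrix has identity diagonal blocks and an off-diagonal block of spectral norm $\cos\theta$. Its extreme eigenvalues are $1\pm\cos\theta$, which gives $\kappa_B$.

Choose unit vectors $ZU$ and $WX$ at angle $\theta$. Under any separate changes of variables, $(U,W)$ and $(U,-W)$ have coordinate vectors of equal length. The norms of their images have ratio $\cot(\theta/2)$. This proves optimality.

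The least distance from a unit vector in one subspace to the other subspace is $\sin\theta$. Since $\cot(\theta/2)=(1+\cos\theta)/\sin\theta$, we get (2.1). □

### 2.2 Scaling Near the Central Path

We rescale by powers of $\mu$ and pass to a limiting subspace. This technique is used under strict complementarity in [14], and for a special class without it in [4]. We need it with arbitrary exponents.

**Lemma 2.** *After a fixed orthogonal change of basis, there is a matrix $\Lambda=\alpha_1I\oplus\dots\oplus\alpha_pI$, with $0\le\alpha_1<\dots<\alpha_p\le1$, such that for $D=\mu^{\Lambda/2}$,*

$$Y_\mu:=D^{-1}X_\mu D^{-1}\longrightarrow Y\succ0.$$

*Moreover, $\Lambda X^*=0$, $\Lambda Z^*=Z^*$, and exactly $g$ diagonal entries of $\Lambda$ lie in $(0,1)$.*

*Proof.* For $v\ne0$, the series expansion gives $v^TX_\mu v\sim c_v\mu^{\nu(v)}$ with $c_v>0$. Since $X_\mu$ and $\mu X_\mu^{-1}$ are bounded, $0\le\nu(v)\le1$. Since $X_\mu\succ0$, the sets

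$$\mathcal F_s=\{v:v^TX_\mu v=O(\mu^s)\}$$

are nested subspaces. So $\nu$ takes finitely many values $\alpha_1<\dots<\alpha_p$. Let $\Lambda$ equal $\alpha_i$ on the orthogonal complement of $\mathcal F_{\alpha_{i+1}}$ in $\mathcal F_{\alpha_i}$, where $\mathcal F_{\alpha_{p+1}}=\{0\}$, and work in an orthonormal eigenbasis of $\Lambda$.

The diagonal of $Y_\mu\succ0$ is bounded, and hence so are all its entries. They are therefore convergent power series in a root of $\mu$. Thus $Y_\mu\to Y\succeq0$ and $\mu\dot Y_\mu\to0$. By construction, $v^TYv>0$ for every eigenvector $v$ of $\Lambda$.

Differentiating $Z_\mu X_\mu=\mu I$ gives

$$\mu X_\mu^{-1/2}\dot X_\mu X_\mu^{-1/2}+X_\mu^{1/2}\dot Z_\mu X_\mu^{1/2}=I.$$

The two summands are orthogonal, so each has norm at most $\sqrt n$. Hence $\pm\mu\dot X_\mu\preceq\sqrt n\,X_\mu$. Scaling by $D^{-1}$ and taking limits gives

$$\pm\tfrac12(\Lambda Y+Y\Lambda)\preceq\sqrt n\,Y.$$

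It follows that $Yv=0$ implies $(\Lambda Y+Y\Lambda)v=0$, that is, $Y\Lambda v=0$. So $\ker Y$ is $\Lambda$-invariant. It contains no eigenvector of $\Lambda$, and therefore $Y\succ0$.

Finally, $X_\mu=DY_\mu D$ and $Z_\mu=\mu D^{-1}Y_\mu^{-1}D^{-1}$. So $X^*$ consists of the diagonal block of $Y$ with exponent $0$, and $Z^*$ consists of the diagonal block of $Y^{-1}$ with exponent $1$. (Either block may be absent.) This gives the remaining claims. □

From now on, double subscripts refer to the blocks of $\Lambda$. Define the self-adjoint operator $\mathcal E(S)=\frac12(\Lambda S+S\Lambda)$ on $\mathcal S^n$, so that $t^{\mathcal E}S=t^{\Lambda/2}St^{\Lambda/2}$. We measure the distance between subspaces by the distance between their orthogonal projectors.

**Lemma 3.** *The subspaces $\mathcal L_\mu=D^{-1}\mathcal LD^{-1}$ converge to an $\mathcal E$-invariant subspace $\mathcal L_0$. If $g=0$, their distance to $\mathcal L_0$ is $O(\sqrt\mu)$.*

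*Proof.* Expand $U\in\mathcal L$ in the eigenspaces of $\mathcal E$. Call its nonzero component with the largest eigenvalue $s$ the leading component. By Gaussian elimination, $\mathcal L$ has a basis with linearly independent leading components. For each basis element, $\mu^s\mu^{-\mathcal E}U$ converges to the leading component. Let $\mathcal L_0$ be the span of these limits. If $g=0$, the eigenvalues of $\mathcal E$ lie in $\{0,\frac12,1\}$, which gives the rate. □

For $(X,Z)\in\mathcal N_\mu(\beta)$, put

$$\tilde X=D^{-1}XD^{-1}=GG^T,\qquad \tilde Z=DZD/\mu,\qquad F=DG,\qquad V=G^T\tilde ZG,$$

where $G$ is the lower triangular Cholesky factor. The first scaling fixes $X^*$ and the second fixes $Z^*$. Feasibility therefore gives

$$\tilde X-X^*\in\mathcal L_\mu,\qquad \tilde Z-Z^*\in\mathcal L_\mu^\perp. \tag{2.2}$$

The scaled directions $u=F^{-1}UF^{-T}$ and $w=F^TWF/\mu$ range over $\mathcal M:=G^{-1}\mathcal L_\mu G^{-T}$ and $\mathcal M^\perp$, respectively. We have

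$$ZX=\mu F^{-T}VF^T,\qquad ZU=\mu F^{-T}VuF^T,\qquad WX=\mu F^{-T}wF^T. \tag{2.3}$$

For a square matrix $M$, define

$$\|M\|_\mu^2=\|D^{-1}MD\|^2=\sum_{i,j}\mu^{\alpha_j-\alpha_i}\|M_{ij}\|^2.$$

The blocks below the diagonal have large weights, and those above it have small weights. Let $\operatorname{low}M$ be the symmetric matrix with blocks $M_{ij}$ for $i>j$ and diagonal blocks $(M_{ii}+M_{ii}^T)/2$. Let $M_d$ be the block diagonal part of $M$.

**Lemma 4.** *For sufficiently small $\mu$, the following hold on $\mathcal N_\mu(\beta)$.*

1. *The matrices $\tilde X,\tilde Z,G$ and their inverses are uniformly bounded.*
2. *$\|F^{-T}MF^T\|\asymp\|M\|_\mu$. Consequently,*
$$\kappa_B\asymp\max_{0\ne(u,w)\in\mathcal M\times\mathcal M^\perp}\frac{\|w\|_\mu}{\|Vu+w\|_\mu}. \tag{2.4}$$
3. *$\|V-I\|\le\|ZX-\mu I\|/\mu$, and $\|V_{ij}\|\lesssim\mu^{|\alpha_i-\alpha_j|/2}$.*
4. *The map $\Phi(u,w)=\operatorname{low}(Vu+w)$ is a bijection from $\mathcal M\times\mathcal M^\perp$ to $\mathcal S^n$, and*
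$$\|u\|+\|w\|\lesssim\|\Phi(u,w)\|\le\sqrt2\,\|Vu+w\|_\mu. \tag{2.5}$$

*Proof.* The eigenvalues of $ZX/\mu$ lie in $[1-\beta,1+\beta]$. From $\langle X-X_\mu,Z-Z_\mu\rangle=0$ we get

$$\langle\tilde X,Y_\mu^{-1}\rangle+\langle Y_\mu,\tilde Z\rangle\le3n.$$

Also $\det\tilde X\det\tilde Z\ge(1-\beta)^n$. Together with Lemma 2, this proves Item 1.

The matrices $G^T$ and $G^{-T}$ are upper triangular. Hence $B=D^{-1}G^TD$ and its inverse are bounded. Since $F^{-T}MF^T=B^{-1}(D^{-1}MD)B$, Item 2 follows, using (2.1) and (2.3).

The symmetric matrix $V-I$ is similar to $ZX/\mu-I$. By Schur's inequality, a symmetric matrix has the least Frobenius norm in its similarity class. This gives the first claim of Item 3. Item 2 gives $\|V-I\|_\mu\lesssim1$, and the second claim follows by symmetry of $V$.

For Item 4, orthogonality of $u$ and $w$ gives

$$\langle u,\operatorname{low}(V_du+w)\rangle=\sum_i\langle u_{ii},V_{ii}u_{ii}\rangle+2\sum_{i>j}\langle u_{ij},V_{ii}u_{ij}\rangle\ge(1-\beta)\|u\|^2. \tag{2.6}$$

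Since $V-V_d\to0$ uniformly, $\|u\|\lesssim\|\Phi(u,w)\|$. The same bound then holds for $w=\Phi(u,w)-\operatorname{low}(Vu)$. Bijectivity follows by counting dimensions. The last inequality in (2.5) holds because the weights on and below the diagonal are at least one. □

### 2.3 Conditioning of the Preconditioned System

By (2.4), we must decide whether $w$ can have large weighted blocks when $Vu+w$ does not. The next lemma rules this out under strict complementarity. Its first estimate is known on central and weighted central paths [12, 14].

**Lemma 5.** *Suppose that $g=0$ and $p=2$. Then $\|X_{21}\|+\|Z_{21}\|\lesssim\mu$ on $\mathcal N_\mu(\beta)$. For $u\in\mathcal M$ and $w\in\mathcal M^\perp$,*

$$|\langle u_{21},w_{21}\rangle|\lesssim\sqrt\mu\,\big(\|u_{21}\|\|w\|+\|u\|\|w_{21}\|\big)+\mu\|u\|\|w\|, \tag{2.7}$$

$$\|w_{21}\|\lesssim\sqrt\mu\,\|Vu+w\|_\mu. \tag{2.8}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the off-diagonal blocks. We first consider any subspace within $O(\sqrt\mu)$ of a $\Pi$-invariant subspace. Let $u$ lie in the first subspace and let $w$ be orthogonal to it.

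There are $e,f$, with $\|e\|\lesssim\sqrt\mu\|u\|$ and $\|f\|\lesssim\sqrt\mu\|w\|$, such that $u-e$ lies in the invariant subspace and $w-f$ is orthogonal to that subspace. Then $\langle\Pi(u-e),\Pi(w-f)\rangle=0$. Expanding gives (2.7).

Suppose in addition that

$$\|u\|+\|w\|\lesssim h,\qquad \|w_{21}+\mathcal Tu_{21}\|\lesssim\sqrt\mu\,h, \tag{2.9}$$

where $\mathcal T$ is a uniformly bounded, uniformly positive definite operator. Taking the inner product with $u_{21}$ and using (2.7) gives $\|u_{21}\|^2\lesssim\sqrt\mu\,h\|u_{21}\|+\mu h^2$. Hence

$$\|u_{21}\|+\|w_{21}\|\lesssim\sqrt\mu\,h. \tag{2.10}$$

We apply this argument twice. Since $\Pi$ is a spectral projector of $\mathcal E$, Lemma 3 shows that it applies to $\mathcal L_\mu$. Take for $(u,w)$ the pair in (2.2). We have

$$\tilde Z_{21}\tilde X_{11}+\tilde Z_{22}\tilde X_{21}=(ZX)_{21}/\sqrt\mu=O(\sqrt\mu).$$

So (2.9) holds with $h=1$ and $\mathcal TS=\tilde Z_{22}S\tilde X_{11}^{-1}$. Therefore $\tilde X_{21},\tilde Z_{21}=O(\sqrt\mu)$, which is the first claim.

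It follows that $G-G_d=O(\sqrt\mu)$. Thus $\mathcal M$ is within $O(\sqrt\mu)$ of the $\Pi$-invariant subspace $G_d^{-1}\mathcal L_0G_d^{-T}$, and (2.7) holds for $\mathcal M$. Now put $h=\|Vu+w\|_\mu$ and $\mathcal TS=V_{22}S$. By Items 3 and 4 of Lemma 4, $\|u\|+\|w\|\lesssim h$ and

$$w_{21}+V_{22}u_{21}=(Vu+w)_{21}-V_{21}u_{11}=O(\sqrt\mu\,h).$$

So (2.10) gives (2.8). □

The converse rests on the following matrix lemma. It shows that an intermediate exponent forces a coupling between two well separated exponents.

**Lemma 6.** *Let $0\le\alpha_1<\dots<\alpha_p\le1$, with some $\alpha_i\in(0,1)$. Let $N$ be block lower triangular with diagonal blocks $\alpha_iI$, and let $V\succ0$ be block diagonal. Suppose that*

$$f(t)=\|V^{1/2}t^{N/2}\|^2$$

*is an affine function of $t>0$. Then $\alpha_1=0$, $\alpha_p=1$, and $N_{ij}\ne0$ for some $i,j$ with $\alpha_i-\alpha_j\ge1/(p-1)$. If $p=3$, then $N_{31}\ne0$.*

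*Proof.* The matrix $N$ is diagonalizable. In terms of its spectral projectors $P_i$,

$$f(t)=\sum_{i,j}t^{(\alpha_i+\alpha_j)/2}\langle V^{1/2}P_i,V^{1/2}P_j\rangle.$$

The coefficients of the extreme powers $t^{\alpha_1}$ and $t^{\alpha_p}$ are positive. So these two exponents lie in $\{0,1\}$. Since there is an intermediate exponent, $\alpha_1=0$ and $\alpha_p=1$.

Choose $k$ with $\alpha_{k+1}-\alpha_k\ge1/(p-1)$. Suppose that $N_{ij}=0$ whenever $i>k\ge j$. Then $N$ is a direct sum, and correspondingly $f=f_1+f_2$. The highest power in $f_1$ is $t^{\alpha_k}$, and the lowest power in $f_2$ is $t^{\alpha_{k+1}}$. Both have positive coefficients, and neither can cancel. Hence $\alpha_k=0$ and $\alpha_{k+1}=1$, which leaves no intermediate exponent. This contradiction gives the required block.

Now let $p=3$. If $\alpha_2\ne\frac12$, the coefficient of $t^{\alpha_2}$ is $\|V^{1/2}P_2\|^2>0$, which is impossible. So $\alpha_2=\frac12$. Suppose that $N_{31}=0$, and put $\tau=t^{1/4}$. Interpolating $x\mapsto t^{x/2}$ at $0,\frac12,1$ gives

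$$t^{N/2}=\begin{pmatrix}I&0&0\\2(\tau-1)N_{21}&\tau I&0\\2(\tau-1)^2N_{32}N_{21}&2\tau(\tau-1)N_{32}&\tau^2I\end{pmatrix}.$$

Every block contributes a nonnegative amount to the coefficient of $\tau^2=t^{1/2}$ in $f$. The middle block contributes $\operatorname{trace}V_{22}>0$. This is again a contradiction. □

**Theorem 1.** *Let both problems in (1.1) be strictly feasible, with complementarity nullity $g$, and fix $\beta\in[0,1)$. For all sufficiently small $\mu$, uniformly on $\mathcal N_\mu(\beta)$:*

1. *if $g=0$, then $\kappa_B\lesssim1$;*
2. *if $g\ge1$, then $\mu^{-1/(2g+2)}\lesssim\kappa_B\lesssim\mu^{-1/2}$;*
3. *if $g=1$, then $\kappa_B\asymp\mu^{-1/2}$.*

*Proof.* **Upper bounds.** We always have $\|w\|_\mu\le\mu^{-1/2}\|w\|$. So (2.4) and (2.5) give $\kappa_B\lesssim\mu^{-1/2}$. If $g=0$, then $p\le2$. For $p=1$ the two norms coincide, and (2.5) gives Item 1. For $p=2$, Item 1 follows from (2.5) and (2.8).

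**Lower bounds.** Let $g\ge1$. Put $\gamma=\frac12$ if $g=1$, and $\gamma=1/(2g+2)$ otherwise. We test (2.4) with

$$(u,w)=\Phi^{-1}(V_d).$$

This pair is bounded, and $Vu+w$ is block upper triangular. Hence $\|Vu+w\|_\mu\le\|Vu+w\|\lesssim1$. It remains to prove that

$$\|w\|_\mu\gtrsim\mu^{-\gamma}. \tag{2.11}$$

Suppose not. Then $\mu^\gamma\|w\|_\mu\to0$ along a sequence of points of $\mathcal N_\mu(\beta)$ with $\mu\to0$. Pass to a subsequence on which $(G,V,u,w)\to(G_0,V_0,u_0,w_0)$. By Lemma 4, $G_0$ is nonsingular and lower triangular, and $V_0\succeq(1-\beta)I$ is block diagonal. Put

$$\hat X=G_0G_0^T,\qquad \hat Z=G_0^{-T}V_0G_0^{-1},\qquad N=G_0^{-1}\Lambda G_0.$$

Then $N$ is block lower triangular with diagonal blocks $\alpha_iI$. By (2.2), $\hat X-X^*\in\mathcal L_0$ and $\hat Z-Z^*\in\mathcal L_0^\perp$.

Since $\mathcal L_0$ is $\mathcal E$-invariant, $\langle t^{\mathcal E}(\hat X-X^*),\hat Z-Z^*\rangle=0$ for all $t>0$. Using $\mathcal EX^*=0$, $\mathcal EZ^*=Z^*$ and $\langle X^*,Z^*\rangle=0$, we obtain

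$$\|V_0^{1/2}t^{N/2}\|^2=\langle t^{\mathcal E}\hat X,\hat Z\rangle=\langle X^*,\hat Z\rangle+t\langle\hat X,Z^*\rangle.$$

So Lemma 6 applies, and $3\le p\le g+2$. It gives a block $N_{ij}\ne0$ with $\alpha_i-\alpha_j\ge2\gamma$.

We next identify $w_0$. Let $\mathcal M_0=G_0^{-1}\mathcal L_0G_0^{-T}$. The pair $(u_0,w_0)\in\mathcal M_0\times\mathcal M_0^\perp$ solves

$$\operatorname{low}(V_0u_0+w_0)=V_0.$$

By the computation in (2.6), there is only one such pair. Invariance gives $\mathcal E\hat X\in\mathcal L_0$ and $\hat Z-\mathcal E\hat Z\in\mathcal L_0^\perp$. Therefore

$$u'=G_0^{-1}(\mathcal E\hat X)G_0^{-T}=\tfrac12(N+N^T)\in\mathcal M_0,$$

$$w'=G_0^T(\hat Z-\mathcal E\hat Z)G_0=V_0-\tfrac12(N^TV_0+V_0N)\in\mathcal M_0^\perp.$$

These matrices satisfy

$$V_0u'+w'=V_0+\tfrac12(V_0N^T-N^TV_0).$$

The commutator is strictly block upper triangular, because the diagonal blocks of $N$ are scalar. Thus $(u_0,w_0)=(u',w')$. In particular,

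$$(w_0)_{ij}=-\tfrac12(V_0)_{ii}N_{ij}\ne0.$$

But $\mu^\gamma\|w\|_\mu\ge\|w_{ij}\|\to\|(w_0)_{ij}\|>0$. This contradiction proves (2.11). □

On the central path $V=I$, and the test pair corresponds to $(U,W)=\mu(\dot X_\mu,\dot Z_\mu)$. So (2.11) gives

$$\|\dot Z_\mu X_\mu\|\gtrsim\mu^{-1/(2g+2)}\quad(g\ge1),\qquad\text{although}\quad Z_\mu\dot X_\mu+\dot Z_\mu X_\mu=I. \tag{2.12}$$

The ill-conditioning thus affects the tangent to the path, which is the direction that a path-following method needs.

### 2.4 Local Convergence

Let $\mu_+<\mu$ be the next target, and put $R=ZX-\mu_+I$. A *sweep* minimizes $\|R+ZU+WX\|$ first over $U\in\mathcal L$ and then over $W\in\mathcal L^\perp$. We start from $U=W=0$. This is block Gauss-Seidel, and it uses the same two factorizations as the preconditioner. Under strict complementarity, a fixed number of sweeps per step suffices, whether or not the optimum is unique.

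**Theorem 2.** *Let both problems in (1.1) be strictly feasible.*

1. *If $g=0$, there are $\rho,\delta,\mu_0\in(0,1)$ and an integer $\ell$, depending only on the data, with the following property. Let $\mu\le\mu_0$, $(X,Z)\in\mathcal N_\mu(\rho)$ and $\mu_+=(1-\delta)\mu$. Then $\ell$ sweeps give $(X+U,Z+W)\in\mathcal N_{\mu_+}(\rho)$.*
2. *If $g\ge1$ and $(X,Z)=(X_\mu,Z_\mu)$, then computing the term $WX$ of the Gauss-Newton direction to relative error $1/2$ requires $\ell\gtrsim\mu^{-1/(g+1)}$ sweeps.*

*Proof.* For Item 1, let $\rho\le\frac14$ and $\delta=\rho/(2\sqrt n)$. Then $\|R\|\le2\rho\mu_+$. We apply Lemma 4 and Theorem 1 on $\mathcal N_{\mu_+}(\frac12)$, so the constants do not depend on $\rho$ or $\ell$.

We first bound the exact least squares residual $r$. Let $(u,w)=\Phi^{-1}(I-V)$ and $M=V-I+Vu+w$. Since $\operatorname{low}M=0$, the matrix $M$ is block upper triangular with skew-symmetric diagonal blocks. Hence

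$$\|M\|_{\mu_+}\le\|M\|\le\|M-M^T\|=\|(V-I)u-u(V-I)\|\lesssim\rho^2.$$

By (2.3), $\|r\|\lesssim\rho^2\mu_+$.

Each half sweep replaces the error in one of $ZU,WX$ by minus the projection of the error in the other. The initial error in $WX$ is at most $\|R\|/\sin\theta$. After $\ell$ sweeps, therefore,

$$\|R+J(U,W)\|\le\|r\|+\frac{\cos^{2\ell-1}\theta}{\sin\theta}\|R\|.$$

The residual never increases, so $\|J(U,W)\|\le2\|R\|$. The identity $WU=(WX)(ZX)^{-1}(ZU)$ and (2.1) now give $\|WU\|\lesssim\rho^2\mu_+$. Altogether,

$$\|(Z+W)(X+U)-\mu_+I\|\lesssim(\rho^2+\rho\cos^{2\ell-1}\theta)\mu_+.$$

Since $\theta$ is bounded away from zero, the left side is at most $\rho\mu_+$ for small $\rho$ and large $\ell$. For small $\rho$ and $0\le s\le1$, we also have

$$\|(Z+sW)(X+sU)-\mu_+I\|\le\|R\|+\|WU\|<\mu_+.$$

Neither factor becomes singular, so both remain positive definite.

For Item 2, $R=(\mu-\mu_+)I$, and the exact direction is $-(\mu-\mu_+)(\dot X_\mu,\dot Z_\mu)$. Each half sweep projects the residual orthogonally. The squared norms of the increments therefore sum to at most $\|R\|^2$. So $\|WX\|\le\sqrt\ell\,\|R\|$ after $\ell$ sweeps. Comparing with (2.12) gives the claim. □

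### 2.5 Rescaling and Finer Partitions

A working note in [5, Section 4.1] suggests trying to remove the off-diagonal blocks of $J^*J$ at optimality. After preconditioning, these blocks have spectral norm $\cos\theta$. One way to change this norm is a fixed congruence $X\mapsto T^{-1}XT^{-T}$, $Z\mapsto T^TZT$. A congruence preserves $g$, so $\cos\theta\to1$ for every $T$ when $g\ge1$. When $g=0$, the norm can be made arbitrarily small, with a $T$ that depends on the solution.

**Proposition 1.** *Suppose that $g=0$. For every $\varepsilon>0$, there is a fixed congruence after which $\limsup_{\mu\downarrow0}\cos\theta\le\varepsilon$ along the central path.*

*Proof.* A block diagonal congruence gives $X^*=I\oplus0$ and $Z^*=0\oplus I$. On the central path, $V=I$. Also $G\to I$, by Lemma 2 and, if $p=2$, Lemma 5. If $p=1$, then $\cos\theta\to0$ by (2.3).

For $p=2$, apply the further congruence $T=I\oplus\tau I$, with $\tau>0$ fixed. It replaces $ZU$ by $TZUT^{-1}$ and $WX$ by $TWXT^{-1}$. Put $\sigma=\tau/\sqrt\mu$ and $H=I\oplus\sigma I$. By (2.3), the new matrices are $\mu HuH^{-1}$ and $\mu HwH^{-1}$, up to conjugation by $TD^{-1}G^TDT^{-1}\to I$. Since $\langle u,w\rangle=0$,

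$$\langle HuH^{-1},HwH^{-1}\rangle=(\sigma-\sigma^{-1})^2\langle u_{21},w_{21}\rangle.$$

Also $\|HuH^{-1}\|\ge\max\{\|u\|,\sigma\|u_{21}\|\}$, and likewise for $w$. So (2.7) gives $\limsup\cos\theta\le c(\tau+\tau^2)$, with $c$ independent of $\tau$. Take $\tau$ small. □

Smaller blocks are cheaper to factor. Fix a decomposition

$$\mathcal L\times\mathcal L^\perp=\mathcal V_1\oplus\dots\oplus\mathcal V_k,$$

where each $\mathcal V_i$ lies in one of the two factors. We call this a *finer partition*. Let $\kappa_{\mathcal V}$ be the condition number obtained by orthonormalizing each $J\mathcal V_i$, which is the $\omega$-optimal scaling of [5, Proposition 1]. Define

$$\mathcal K=\{(U,W)\in\mathcal L\times\mathcal L^\perp:Z^*U=0,\ WX^*=0\}.$$

If $g=0$, then $X^*$ is positive definite on $\ker Z^*$, and $Z^*$ is positive definite on $\ker X^*$. So $\mathcal K$ is then the direction space of the set of optimal pairs.

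We say that the partition *splits* $\mathcal K$ if $\mathcal K=\bigoplus_i(\mathcal K\cap\mathcal V_i)$. This kernel condition is familiar from subspace correction for nearly singular systems [11].

**Theorem 3.** *Let both problems in (1.1) be strictly feasible. Fix $\beta\in[0,1)$ and a finer partition. On $\mathcal N_\mu(\beta)$, with constants that also depend on the partition:*

1. *if $g=0$ and the partition splits $\mathcal K$, then $\kappa_{\mathcal V}\lesssim1$;*
2. *if $g=0$ and it does not split $\mathcal K$, then $\kappa_{\mathcal V}\asymp1/\mu$;*
3. *if $g\ge1$, then $\kappa_{\mathcal V}\gtrsim\mu^{-1/(2g+2)}$.*

*Proof.* Lemma 1 gives $\kappa_{\mathcal V}\ge\kappa_B$, so Item 3 follows from Theorem 1.

Let $g=0$. By Lemma 4, $\lambda_{\min}(Z)\gtrsim\mu$, and the block of $Z$ on the range of $Z^*$ has eigenvalues of order one. All other blocks are $O(\mu)$, by Lemmas 4 and 5. Hence $\|ZU\|\asymp\|Z^*U\|+\mu\|U\|$. Similarly, $\|WX\|\asymp\|WX^*\|+\mu\|W\|$. For $\xi=(U,W)$, Theorem 1 now gives

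$$\|J\xi\|\asymp\|ZU\|+\|WX\|\asymp\operatorname{dist}(\xi,\mathcal K)+\mu\|\xi\|. \tag{2.13}$$

Write $\xi=\sum_i\xi_i$ with $\xi_i\in\mathcal V_i$. The extreme singular values of the preconditioned Jacobian are the extreme values of

$$\|J\xi\|\Big/\Big(\sum_i\|J\xi_i\|^2\Big)^{1/2}.$$

The maximum lies in $[1,\sqrt k]$. If the partition splits $\mathcal K$, the seminorms $\operatorname{dist}(\xi,\mathcal K)$ and $\sum_i\operatorname{dist}(\xi_i,\mathcal K)$ have the same kernel. They are then equivalent, so the minimum is $\gtrsim1$.

Otherwise, some $\xi\in\mathcal K$ has a component outside $\mathcal K$, and its quotient is $\asymp\mu$. By (2.13), every quotient is $\gtrsim\mu$. □

Note from (2.13) that, for $g=0$, the unpreconditioned Jacobian has exactly $\dim\mathcal K$ singular values of order $\mu$. The others are of order one. The two-block preconditioner corrects all the small ones.

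## 3 Lovász Theta Function Problem

Let $\mathcal G$ be a graph on $n$ vertices, and let $E$ be the matrix of all ones. In this section, subscripts denote entries. The theta number is

$$\vartheta=\max\{\langle E,X\rangle:\operatorname{trace}X=1,\ X_{ij}=0\text{ on edges},\ X\succeq0\}. \tag{3.1}$$

A dual slack has the form $Z=zI+S-E$, with $S$ supported on the edges. Both problems are strictly feasible.

The specialized preconditioners in [5, Section 3.2] use either single variables or blocks of pairs that share a vertex. We call a finer partition a *star partition* if each primal block consists of diagonal matrices, or of matrices supported on nonedges with a common vertex. The dual blocks are arbitrary.

**Corollary 1.** *Suppose that $\mathcal G$ is not complete and that (3.1) has more than one optimal solution. Then $\kappa_{\mathcal V}\to\infty$ on $\mathcal N_\mu(\beta)$ for every star partition. If also $g=0$, then*

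$$\kappa_{\mathcal V}\asymp1/\mu,\qquad \kappa_B\lesssim1.$$

*All these hypotheses hold for every connected regular bipartite graph with $n\ge4$.*

*Proof.* By Theorem 3, we may assume that $g=0$. Then $\mathcal K$ contains a nonzero pair $(U,0)$. Since $Z^*_{ii}=\vartheta-1>0$, no column of $Z^*$ is zero. A nonzero matrix in a primal block has a column that is a nonzero multiple of a unit vector, so $Z^*$ does not annihilate it. Thus every primal block meets $\mathcal K$ trivially, and the partition does not split $\mathcal K$. Theorems 1 and 3 give the estimates.

Now let $\mathcal G$ be connected, $d$-regular and bipartite, with adjacency matrix $A$. The dual slack $\frac n2(I+A/d)-E$ is positive semidefinite of rank $n-2$ and has objective value $n/2$. The indicator vector $x$ of either color class gives a feasible matrix $2xx^T/n$ with the same value. These two matrices are therefore optimal. Their average has rank two, so $g=0$. □

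## 4 Examples and Conclusion

### 4.1 Sharpness

On the central path, $\kappa_B$ is a semialgebraic function of $\mu$. Hence $\kappa_B\asymp\mu^{-\gamma}$ for some rational $\gamma$, and Theorem 1 gives $0\le\gamma\le\frac12$. All these values occur.

**Theorem 4.** *For every rational $\gamma\in(0,\frac12]$, there is a strictly feasible pair (1.1) with $\kappa_B\asymp\mu^{-\gamma}$ along its central path. For every $g\ge1$, the exponent $\gamma=1/(\lfloor g/2\rfloor+2)$ occurs with complementarity nullity $g$.*

*Proof.* Write $\gamma=d/k$ with positive integers $d,k$. For $1\le j\le k-1$, put $d_j=1$, except that $d_d=d$. We build block diagonal matrices $Y$ and $\Lambda$. For each $j$, they contain the blocks

$$Y_j=\begin{pmatrix}1&r_j\\r_j&1\end{pmatrix},\qquad \Lambda_j=\frac1k\begin{pmatrix}j-d_j&0\\0&j+d_j\end{pmatrix},\qquad r_j=\sqrt{\frac{\eta_j}{1+\eta_j}}.$$

We also allow scalar blocks with $Y=1$ and $\Lambda=j/k$, where $1\le j\le k-1$. Include enough of them that each such $j/k$ has multiplicity $m_j\ge1$ in $\Lambda$.

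Choose the $\eta_j$ to solve

$$2\eta_j=m_j+\sum_{i:\,|i-j|=d_i}\eta_i,\qquad 1\le j\le k-1. \tag{4.1}$$

This system has a positive solution. Indeed, let $P$ be the transition matrix of the walk that moves from $i$ to $i\pm d_i$ with equal probabilities and is killed at $0$ and $k$. The walk can reach $0$ from every state, so $P$ has spectral radius less than one. The solution is $\frac12\sum_{l\ge0}(P^T)^l$ applied to the vector $(m_j)$.

Let $Y^{(s)}$ and $H^{(s)}$ be the components of $Y$ and $Y^{-1}$ in the $s$-eigenspace of $\mathcal E$. Each $s$ that occurs is a multiple of $1/k$. The entrywise product of $Y_j$ and $Y_j^{-1}$ has diagonal entries $1+\eta_j$ and off-diagonal entries $-\eta_j$. So (4.1) says that

$$\langle Y^{(s)},H^{(s)}\rangle=0,\qquad 0<s<1.$$

Let $\mathcal L=\operatorname{span}\{Y^{(s)}:s>0\}$. Then $H^{(s)}\in\mathcal L^\perp$ for all $s<1$. The SDP with affine feasible sets $Y^{(0)}+\mathcal L$ and $H^{(1)}+\mathcal L^\perp$ therefore has central path

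$$X=\sum_s\mu^sY^{(s)}=DYD,\qquad Z=\sum_s\mu^{1-s}H^{(s)}=\mu X^{-1},\qquad D=\mu^{\Lambda/2}.$$

For the lower bound, note that $J(\dot X,\dot Z)=I$ and

$$Z\dot X=\tfrac12\big(D^{-1}Y^{-1}\Lambda YD+\Lambda\big).$$

In the block with $j=d$, the $(2,1)$ entry equals $\gamma(1+\eta_d)r_d\,\mu^{-\gamma}$. So (2.1) gives $\kappa_B\gtrsim\mu^{-\gamma}$.

For the upper bound, the part of $W$ outside the diagonal blocks lies in $\mathcal L^\perp$. It adds the same amount to $\|WX\|^2$ and to $\|J(U,W)\|^2$. So it suffices to consider block diagonal $W$ in (2.1). Put $u=X^{-1/2}UX^{-1/2}$ and $w=X^{1/2}WX^{1/2}/\mu$. Each block of $X$ has condition number $O(\mu^{-2\gamma})$. Orthogonality of $u$ and $w$, followed by Schur's inequality, gives

$$\|WX\|=\mu\|X^{-1/2}wX^{1/2}\|\lesssim\mu^{1-\gamma}\|w\|\le\mu^{1-\gamma}\|u+w\|\le\mu^{-\gamma}\|J(U,W)\|.$$

For the last claim, take $d=1$ and $k=\lfloor g/2\rfloor+2$. The $2\times2$ blocks contribute $2k-4$ exponents in $(0,1)$, and for $k\ge3$ they include every $j/k$. Add one scalar block if $g$ is odd, and none otherwise. Then every $m_j\ge1$, and the nullity is $g$. □

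The unsymmetrized residual in the definition of $\mathcal N_\mu(\beta)$ is also essential.

**Example 1.** Minimize the $(3,3)$ entry over diagonal $X\succeq0$ in $\mathcal S^3$ whose first two diagonal entries sum to $2$. This problem has $g=0$. Fix $0<\varepsilon<1$ and put

$$W=\varepsilon\sqrt\mu\,(e_2e_3^T+e_3e_2^T),\qquad X=\operatorname{Diag}(1,1,\mu),\qquad Z=\operatorname{Diag}(\mu,\mu,1)+W.$$

The pair is strictly feasible, and $\|X^{1/2}ZX^{1/2}-\mu I\|=\sqrt2\,\varepsilon\mu$. For $U=\operatorname{Diag}(1,-1,0)$,

$$J(U,W)=\mu U+\varepsilon\mu^{3/2}e_2e_3^T,\qquad \|WX\|\ge\varepsilon\sqrt\mu.$$

Thus $\kappa_B\gtrsim\varepsilon\mu^{-1/2}$. Item 1 of Theorem 1 fails in the usual symmetrized neighborhoods, however small their fixed width.

### 4.2 Concluding Remarks

For feasible iterates with a small Gauss-Newton residual, the two-block preconditioner separates the two classical causes of a singular Jacobian. It always corrects degeneracy when strict complementarity holds, and it never corrects a failure of strict complementarity.

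Our constants depend on the data, and the analysis is in exact arithmetic. We make no claim about the cost or the rounding errors of the two factorizations. For $g\ge2$, the smallest possible exponent on the central path lies between $1/(2g+2)$ and $1/(\lfloor g/2\rfloor+2)$. We have not determined it exactly.
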